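# On Bounding the Variance of Mini-Batch Couplings with a Single Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models are often trained on pairs obtained by matching $n$ noise vectors to $n$ data points. Zhang, Mousavi-Hosseini, Klein and Cuturi (2025) argue that $n$ must be large by means of a lower bound: for data of intrinsic dimension $r$, the partner of any noise vector has variance at least $cn^{-2/r}$, whatever the matching rule. Their argument estimates the closest pair between two independent batches. We replace it with Markov's inequality and a union bound, applied to one ball.

The statement itself needs a correction. *As printed it is false*, already for exact optimal transport in dimension one. Our argument proves its three natural repairs:

- the printed conclusion, when dimension is measured by the mass of balls;
- the printed rate under the printed hypothesis, for most noise vectors and on average;
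- the rate $n^{-4/r}$ under the printed hypothesis, for every noise vector.

The last is what the original argument establishes, and we show that it cannot be improved in general.

## 1 Introduction

Flow matching (Lipman et al., 2023) learns a generative model by regression on noise/data pairs $(X_0,X_1)$ with marginals $\mu_0$ and $\mu_1$. If $\mu_0$ has a density, the optimal transport (OT) coupling makes $X_1$ a function of $X_0$ (Brenier, 1991), and generation takes one step. That coupling is not available, so Pooladian et al. (2023) and Tong et al. (2024) solve OT between batches of size $n$. The quantity
$$v(x):=\operatorname{Var}(X_1\mid X_0=x)$$
measures how far the resulting coupling is from being a map.

**Theory for mini-batch couplings.** Boïté et al. (2026) prove that this coupling converges to the OT plan, with rates for finitely supported data. Chen and Levine (2026) bound the variance of the regression target from above by the excess transport cost. The lower bound studied here is due to Zhang et al. (2025, Propositions 2 and 6). They assume the *pair condition* $\mathbb P[\|Y-Y'\|\le t]\le Ct^r$ for independent $Y,Y'\sim\mu_1$, and assert that
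$$v(x)\ \ge\ c(C,r)\,n^{-2/r}\qquad\text{for every }x\text{ and every coupling rule.}\tag{1}$$
We know of no argument for (1) other than theirs.

**From two batches to one ball.** Zhang et al. express $v(x)$ through two conditionally independent copies of $X_1$, and realize the copies in separate batches. They then pass to the closest of the $n^2$ pairs of data points, and control its distance with two rounds of conditioning and Jensen's inequality. We look only at a ball around the conditional mean. It contains $X_1$ with probability at least $1/2$. Since $X_1$ is one of $n$ samples, the ball must have $\mu_1$-mass at least $1/(2n)$.

**Does the bound hold as printed?** It does not. Lemma 7 of Zhang et al. involves the *squared* distance of the closest pair, whereas the proof of their Proposition 6 estimates the unsquared distance. With the square restored, their argument gives $v(x)\ge\frac14(2Cn^2)^{-2/r}$, which is of order $n^{-4/r}$. This note does the following.

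- It derives that bound, up to the constant, from a single ball, with no second batch and no equivariance assumption on the rule.
- It obtains from the same ball the announced rate $n^{-2/r}$, which the closest-pair argument does not reach. The rate holds for most $x$ under the pair condition, and for all $x$ under the *ball condition* $\mu_1(B(z,t))\le Ct^r$.
- It gives a counterexample to (1) under the pair condition, and shows that the ball condition is necessary up to a logarithm for compactly supported data.

## 2 Background Material on Mini-Batch Couplings

Let $\mu_0,\mu_1$ be probability measures on $\mathbb R^d$, and write $B(z,t)$ for the closed Euclidean ball. Draw independent batches $(Z_1,\dots,Z_n)\sim\mu_0^{\otimes n}$ and $(Y_1,\dots,Y_n)\sim\mu_1^{\otimes n}$.

**Coupling rules.** A *coupling rule* is a measurable map from the two batches to a nonnegative $n\times n$ matrix $\mathbf P$ whose rows and columns each sum to $1/n$. Optimal assignments, Sinkhorn couplings and the independent coupling are examples. Given the batches, draw $(I,J)\sim\mathbf P$, and let $\pi_n$ be the law of
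$$(X_0,X_1):=(Z_I,Y_J).$$
By the constraints on $\mathbf P$, each of $I$ and $J$, taken alone, is uniform and independent of the batches. In particular, $X_0\sim\mu_0$ and $X_1\sim\mu_1$.

**Conditioning on a noise vector.** It follows that $Z_I$ is independent of the collection formed by $I$, the other noise vectors and the data batch. The conditional law $\pi_n(\cdot\mid x)$ of $X_1$ given $X_0=x$ is therefore sampled as follows. Draw $I$ and the batches, overwrite $Z_I$ with $x$, compute $\mathbf P$, draw $J$ from row $I$ of $n\mathbf P$, and return $Y_J$.

This defines $\pi_n(\cdot\mid x)$ for every $x$, and for permutation-equivariant rules it is the version used by Zhang et al. In this procedure, *the data batch still has law $\mu_1^{\otimes n}$*.

We write $m(x)$ for the mean of $\pi_n(\cdot\mid x)$, so that $v(x)=\int\|y-m(x)\|^2\,\pi_n(\mathrm dy\mid x)$. If the second moment is infinite we set $v(x)=\infty$, and every lower bound holds trivially at $x$.

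## 3 Bounding the Variance with a Single Ball

**On the lower bound.** Our main statement is below. Appendix A.1 gives the formal assumptions, explicit constants and the proof.

**Proposition 1.** *Fix any $\mu_0$, any $n\ge1$ and any coupling rule. The following hold with a constant $c>0$ that depends only on $C$ and $r$.*

*(a) Under the ball condition, $v(x)\ge cn^{-2/r}$ for every $x$.*

*(b) Under the pair condition, $\mathbb E\,v(X_0)\ge cn^{-2/r}$. Moreover, for each $\delta\in(0,1)$, one has $v(x)\ge c(\delta/n)^{2/r}$ outside a set of $\mu_0$-measure at most $\delta$.*

*(c) Under the pair condition, $v(x)\ge cn^{-4/r}$ for every $x$.*

The quantity $\mathbb E\,v(X_0)$ is the least squared error with which any function of $X_0$ can predict $X_1$. Part (b) thus supports the case that Zhang et al. make for large batches, with their hypothesis and their rate.

**On the need for a correction.** The next result, proved in Appendix A.2, shows that one cannot keep the pair condition, the rate $n^{-2/r}$ and the words "for every $x$" all at once. It plays no part in the proof of Proposition 1.

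**Proposition 2.** *Let $\mu_0$ be the standard Gaussian and let $U$ be uniform on $[0,1]$. In (a) and (b), take $d=1$, any $n\ge1$, and the optimal assignment for the quadratic cost.*

*(a) The law $\mu_1$ of $U^{3/2}$ satisfies the pair condition with $r=1$ and $C=4$, yet $v(x)\le7n^{-3}$ on a set of positive $\mu_0$-measure. Hence (1) is false.*

*(b) The law $\mu_1$ of $U^3$ satisfies the pair condition with $r=2/3$ and $C=3$, and $v(x)\le721\,n^{-4/r}$ on a set of positive $\mu_0$-measure. Hence the $4$ in Proposition 1(c) cannot be replaced by a smaller number.*

*(c) In any dimension, let the support of $\mu_1$ have diameter at most $1$. Suppose that for some $c>0$, one has $v\ge cn^{-2/r}$ $\mu_0$-almost everywhere, for all $n$ and all permutation-equivariant rules. Then for all $z$ in the support and $0<t\le1/e$,*
$$\mu_1(B(z,t))\le3\,(2/c)^{r/2}\,t^r\log(1/t).$$

The exceptional sets have positive measure, so choosing another version of the conditional law cannot rescue (1).

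**Origins of the ingredients.** Combining a small-ball estimate with a union bound is the classical way to bound quantization and empirical Wasserstein errors from below (Dudley, 1969; Graf and Luschgy, 2000; Chewi et al., 2024, Theorem 2.14). That selecting one of $n$ samples inflates probabilities by at most a factor $n$ is folklore, familiar from best-of-$n$ sampling. The ball condition is Frostman's (see Mattila, 1995). The pair condition bounds the correlation integral of Grassberger and Procaccia (1983), and comparing the two by squaring the mass of a ball is standard.

A close relative of Proposition 1(b) is due to Nuzman et al. (2026, Proposition 2 and Lemma 1). Under the pair condition, they bound from below, at rate $n^{-2/r}$, the mean squared distance from a fresh sample of $\mu_1$ to a batch. Here the relevant point is $m(X_0)$, whose law need not be $\mu_1$. Our proofs invoke none of these results.

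### Conclusion

The variance of a mini-batch coupling is bounded below because a ball that often contains the selected point must have mass at least of order $1/n$. The ball condition forces every such ball to have radius at least of order $n^{-1/r}$. The pair condition tolerates a few much smaller ones, which accounts for the gap between the typical and worst-case bounds.

**Limitations.** We prove corrected forms of (1), since the literal statement is false. Our comments and numbering refer to the arXiv text of Zhang et al.; we have not examined the journal version. Constants are not optimized, and the sharpness of Proposition 1(c) is shown for one value of $r$. The correction has no bearing on the experiments of Zhang et al.

## A Appendix

### A.1 The Single-Ball Argument

We first record the two notions of intrinsic dimension. In both, $C,r>0$, and the case $t=0$ follows from the case $t>0$ by monotonicity.

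**Assumption 3** (pair condition). For independent $Y,Y'\sim\mu_1$ and all $t\ge0$, $\ \mathbb P[\|Y-Y'\|\le t]\le Ct^r$.

**Assumption 4** (ball condition). For all $z\in\mathbb R^d$ and $t\ge0$, $\ \mu_1(B(z,t))\le Ct^r$.

Averaging Assumption 4 over $z\sim\mu_1$ gives Assumption 3. Both hold when $\mu_1$ has a bounded density on a compact smooth $r$-dimensional submanifold. With explicit constants, Proposition 1 reads as follows.

**Proposition 5.** *Fix any $\mu_0$, any $n\ge1$ and any coupling rule.*

*(a) Under Assumption 4, $v(x)\ge\frac12(2Cn)^{-2/r}$ for every $x$.*

*(b) Under Assumption 3, for every $\delta\in(0,1)$,*
$$\mu_0\Big\{x:\ v(x)\le\tfrac18\big(\tfrac{\delta}{4Cn}\big)^{2/r}\Big\}\le\delta.$$
*In particular, $\mathbb E\,v(X_0)\ge\frac1{16}(8Cn)^{-2/r}$.*

*(c) Under Assumption 3, $v(x)\ge\frac18(4Cn^2)^{-2/r}$ for every $x$.*

All three parts come from one inequality.

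**Lemma 6.** *If $v(x)<\infty$, the ball $B_x:=B\big(m(x),\sqrt{2v(x)}\big)$ satisfies*
$$\tfrac12\ \le\ \pi_n(B_x\mid x)\ \le\ n\,\mu_1(B_x).$$

*Proof.* The left inequality is Markov's inequality for $\|X_1-m(x)\|^2$, and is trivial if $v(x)=0$. For the right one, $B_x$ is a deterministic set, and $X_1$ can lie in it only if one of $Y_1,\dots,Y_n$ does. Given $X_0=x$, each of these has law $\mu_1$. ∎

*Proof of Proposition 5.* (a) By Lemma 6, $\frac12\le nC(2v(x))^{r/2}$.

(b) Let $s>0$, and let $Y\sim\mu_1$ be independent of $(X_0,X_1)$. Given $X_0=x$ with $v(x)\le s$, Lemma 6 places both $X_1$ and $Y$ in $B_x$ with probability at least $\frac12\cdot\frac1{2n}$. That ball has diameter at most $\sqrt{8s}$. Unconditionally, $X_1$ and $Y$ are independent samples of $\mu_1$, so
$$\frac{\mu_0\{v\le s\}}{4n}\ \le\ \mathbb P\big[\|X_1-Y\|\le\sqrt{8s}\big]\ \le\ C(8s)^{r/2}.$$
Take $s=\frac18(\delta/(4Cn))^{2/r}$. The choice $\delta=\frac12$ gives the bound on the mean.

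(c) Two points of $B_x$ are within $\sqrt{8v(x)}$ of each other. By Lemma 6 and Assumption 3,
$$\frac1{4n^2}\ \le\ \mu_1(B_x)^2\ \le\ C(8v(x))^{r/2}.\qquad∎$$

### A.2 The Necessity of a Correction

All parts of Proposition 2 use one rule. Let $\mu_0$ be the standard Gaussian, and suppose that $\mu_1(B(z,1))=1$. The *sorting rule* orders the noise vectors by increasing first coordinate and the data points by increasing distance to $z$. It matches them in order, averaging over all ways of breaking ties. This rule is permutation-equivariant, so it meets the hypotheses of Zhang et al.

**Lemma 7.** *For the sorting rule and any $\eta>0$, on a set of $x$ of positive $\mu_0$-measure,*
$$v(x)\le\mathbb E\min_{j\le n}\|Y_j-z\|^2+\eta.$$

*Proof.* Take any $x$ whose first coordinate satisfies $\Phi(x^{(1)})\le\eta/n$, where $\Phi$ is the standard normal distribution function. These $x$ form a set of positive measure. By a union bound, $x$ comes strictly first in its batch except with probability at most $\eta$. When it does, its partner is a data point nearest to $z$. Otherwise we still have $\|X_1-z\|\le1$. The claim follows from $v(x)\le\mathbb E[\|X_1-z\|^2\mid X_0=x]$. ∎

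*Proof of Proposition 2.* (a) and (b). Let $\mu_1$ be the law of $U^p$, with $p\in\{3/2,3\}$. For $0\le w\le u$ we have $u^p-w^p\ge u^{p-1}(u-w)$. Integrating over the larger of two independent uniform variables gives
$$\mathbb P[|Y-Y'|\le t]\le2\int_0^1\min\{u,\ tu^{1-p}\}\,\mathrm du.$$
For $p=3/2$, the right side is at most $2t\int_0^1u^{-1/2}\,\mathrm du=4t$. For $p=3$, it is at most
$$2\int_0^{t^{1/3}}u\,\mathrm du+2t\int_{t^{1/3}}^\infty u^{-2}\,\mathrm du=3t^{2/3}.$$
This verifies the pair condition in both cases.

With $z=0$, the sorting rule is the increasing matching, which is the optimal assignment for the quadratic cost on the line. For the integer $k=2p$ and independent uniform variables $U_j$,
$$\mathbb E\min_jY_j^2=\mathbb E\big(\min_jU_j\big)^k=\int_0^1ku^{k-1}(1-u)^n\,\mathrm du=\frac{k!\,n!}{(n+k)!}\le k!\,n^{-k}.$$
Lemma 7 with $\eta=n^{-k}$ gives $v(x)\le(k!+1)n^{-k}$ on a set of positive measure. This bound is $7n^{-3}$ for $p=3/2$, and $721n^{-6}=721n^{-4/r}$ for $p=3$.

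(c) Let $q:=\mu_1(B(z,t))$, which is positive because $z$ is in the support. Combining the hypothesis with Lemma 7 and letting $\eta\to0$, we get for every $n$
$$cn^{-2/r}\le\mathbb E\min_j\|Y_j-z\|^2\le t^2+e^{-nq}.$$
Choose $n=\lceil2\log(1/t)/q\rceil$. The right side is then at most $2t^2$, so $n\ge(c/2)^{r/2}t^{-r}$. Since $\log(1/t)/q\ge1$, we also have $n\le3\log(1/t)/q$. Together these give $q\le3(2/c)^{r/2}t^r\log(1/t)$. ∎
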